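# Meta-Reinforcement Learning with One-Time Policy Adaptation: Sharp Near-Optimality without Gradient Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zhu bounded the expected gap between an adapted meta-policy and the task-specific optimum by a training error plus a multiple of the task variance. They assume that the meta-objective is gradient dominated and that every state has visitation probability at least $\epsilon$. Their coefficient has order $H^2/\epsilon$, where $H$ is the effective horizon. We keep their adaptation rule and remove both assumptions. The optimal coefficient has order $H$ for tabular policies and $H^{3/2}$ under function approximation, and it is attained from $T$ tasks with training error $O(\log T/T)$. For tabular policies, we also give polynomial-time algorithms with training error $O(1/T)$. Their coefficients have order $H^2$ when optimal actions are unique and $H/\epsilon$ under state coverage. Unless NP = RP, neither can be improved by more than a logarithmic factor.

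## 1 Introduction

Optimization-based meta-reinforcement learning (meta-RL) learns an initial policy from which a new task can be handled with little interaction [2]. Most analyses compare the learned initialization with stationary or optimal points of the meta-objective [3, 4]. A stricter criterion compares the adapted policy with each task's own optimal policy. The mean difference in return is the task-expected optimality gap (TEOG).

Xu and Zhu [1] bound the TEOG when adaptation uses one round of data collection. Let $H=1/(1-\gamma)$, and let $A_{\max}$ bound the advantage function. For tabular policies, their algorithm BO-MRL has average TEOG at most
$$
h\big(O(T^{-1/2})\big)+\frac{2(1+\gamma)A_{\max}H^2}{\epsilon}\,\mathcal V, \tag{1}
$$
where $\mathcal V$ is the variance of the optimal policies across tasks. They prove a similar bound under function approximation.

Two assumptions limit (1). First, $h$ comes from assuming that a small meta-gradient implies near-global optimality, so global success of meta-training is a hypothesis. Second, $\epsilon$ must lower-bound the visitation probability of every state, so $1/\epsilon$ is at least the number of states.

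**Main contribution.** We retain the metric, the within-task algorithms and the exact-evaluation model of [1].

(i) We reduce the coefficient in (1) to $A_{\max}H$ and obtain order $H^{3/2}$ under function approximation. Both improvements apply to BO-MRL itself.

(ii) We give meta-algorithms that need no gradient domination. One attains these orders without state coverage, and two others run in polynomial time for tabular policies.

(iii) We show that the coefficients in (i) have optimal order, however the adaptation is tuned.

(iv) We show that the larger coefficients of the polynomial-time algorithms are needed unless NP = RP.

**Table 1: Guarantees under the all-task optimum comparator.**

| Result | Conditions | Coefficient of the variance | Training error |
|---|---|---|---|
| *Tabular* | | | |
| [1, Thm. 3] | coverage, gradient domination | $2(1+\gamma)A_{\max}H^2/\epsilon$ | $h(O(T^{-1/2}))$ |
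| Thm. 1(a) with BO-MRL | as in [1] | $A_{\max}H$ | as in [1] |
| Thm. 1(b), polynomial time | no ties | $2\min\{A_{\max},r_{\max}\}H^2$ | $O(1/T)$ |
| Thm. 1(c), polynomial time | coverage | $2A_{\max}H/\epsilon$ | $O(1/T)$ |
| Thm. 1(d) | none | $2A_{\max}H$ | $O(\log T/T)$ |
| *Function approximation* | | | |
| [1, Thm. 4] | coverage, gradient domination, smooth logits | $((6+4\gamma)L_1^2+2L_2)A_{\max}H^2/\epsilon$ | $h(O(T^{-1/2}))$ |
| Thm. 2(b) | Lipschitz logits | $4L_1^2A_{\max}H^{3/2}$ | $O(\log T/T)$ |

## 2 Related works

**Optimality in meta-RL.** The closest work is [1]. Paper [5] uses the same comparator with expert supervision. Papers [6, 7] bound the task-averaged gap after many within-task iterations, whereas we allow one evaluation of the new task. Papers [8, 9] study meta-RL with safety constraints.

**Techniques from earlier work.** Converting action errors into loss of return is standard in imitation learning [10, 11, 12], as is the unseen-state argument for $1/T$ lower bounds [13]. Correcting only the first error resembles the early update of [14]. We use exponential weights [15] and the volume argument of [16]. Lemma 2 is a discounted form of the Pinsker-marginal bound of [17], and we insert it into the minorization argument of [1].

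**Hardness for several MDPs.** Reductions from 3-SAT show that optimizing one policy for several MDPs is hard [18, 19]. We borrow their use of clauses as tasks. Our reduction must also keep all advantages bounded, keep the variance small, and survive a task-specific improvement step of any size.

## 3 Problem statement

**MDP and tasks.** A task $\tau\sim\mathbb P(\Gamma)$ is an MDP $(\mathcal S,\mathcal A,\gamma,\rho_\tau,P_\tau,r_\tau)$ with rewards in $[0,r_{\max}]$. For a stationary policy $\pi$, we write $V^\pi_\tau$, $Q^\pi_\tau$ and $A^\pi_\tau$ for the value, action-value and advantage functions. The return is $J_\tau(\pi)$, and the normalized discounted state distribution is $\nu^\pi_\tau$.

**Policies.** A tabular policy on finite $\mathcal S\times\mathcal A$ is $\pi_\theta(\cdot|s)\propto e^{\theta(s,\cdot)}$. Let $O_\tau(s)=\arg\max_aQ^*_\tau(s,a)$, and call an action outside $O_\tau(s)$ an *error*. Let $\Pi^*_\tau$ be the set of policies supported on these sets, and let $J^*_\tau$ be their return. Finite logits are optimal only in degenerate tasks, so we take optima in the closure of the softmax class. Under the coverage assumption of [1], these optima are exactly $\Pi^*_\tau$.

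Under function approximation, $\pi_\theta(\cdot|s)\propto e^{f_\theta(s,\cdot)}$ with $\theta\in\mathbb R^n$, and the spaces may be continuous. As in [1], the set $\Theta^*_\tau=\arg\max_\theta J_\tau(\pi_\theta)$ is nonempty, and $J^*_\tau$ is the maximum.

**Optimality metric.** Put $\Delta_\tau(\pi)=J^*_\tau-J_\tau(\pi)$. For the within-task algorithms of Section 4, the TEOG and its average along a training run are
$$
\mathcal G_i(\phi)=\mathbb E_\tau\,\Delta_\tau\big(\mathcal Alg^{(i)}(\pi_\phi,\lambda,\tau)\big),\qquad
\bar{\mathcal G}_i=\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G_i(\phi_t).
$$
The latter is the expected TEOG of a uniformly chosen iterate.

**Policy distance and task variance.** Let $d_1^2(p,q)=\mathrm{KL}(p\|q)$ and $d_2^2(p,q)=\mathrm{KL}(q\|p)$. The variances of [1] are
$$
\mathcal V_i=\inf_\phi\mathbb E_\tau\min_{\pi^*\in\Pi^*_\tau}\mathbb E_{s\sim\nu^{\pi_\phi}_\tau}\,d_i^2\big(\pi_\phi(\cdot|s),\pi^*(\cdot|s)\big)\quad(i=1,2),
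$$
$$
\mathcal V_3=\min_\phi\mathbb E_\tau\operatorname{dist}(\phi,\Theta^*_\tau)^2 .
$$
Our tabular bounds hold for a smaller quantity,
$$
\mathcal V_0=\min_\pi\mathbb E_\tau\, m_\tau(\pi),\qquad m_\tau(\pi)=\Pr_{s\sim\nu^\pi_\tau,\ a\sim\pi(\cdot|s)}\big(a\notin O_\tau(s)\big).
$$
By continuity, this minimum over stationary policies equals the infimum over softmax policies.

## 4 Meta-Reinforcement Learning Framework

**Within-task algorithm.** We use the rules of [1] unchanged. For $i=1,2$, the policy $\mathcal Alg^{(i)}(\pi_\phi,\lambda,\tau)$ plays at state $s$ the distribution
$$
\arg\max_p\ \sum_ap(a)Q^{\pi_\phi}_\tau(s,a)-\lambda d_i^2(\pi_\phi(\cdot|s),p). \tag{2}
$$
The rule $\mathcal Alg^{(3)}$ returns $\pi_{\theta'}$, for any measurable choice of
$$
\theta'\in\arg\max_\theta\ \mathbb E_{s\sim\nu^{\pi_\phi}_\tau,\,a\sim\pi_\theta}Q^{\pi_\phi}_\tau(s,a)-\lambda\|\theta-\phi\|^2. \tag{3}
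$$

**Access to training tasks.** The tasks $\tau_1,\dots,\tau_T$ are i.i.d. As in the analysis of [1], evaluations on a sampled task are exact. In the tabular case, the quantities that BO-MRL evaluates for one hypergradient already determine the MDP (Appendix A). Hence $O_{\tau_t}$ and the optimal advantage $A^*_{\tau_t}$ can be computed by linear programming, without an expert.

**Meta-algorithms.** We replace hypergradient ascent by one of three updates.

> **Algorithm 1 (first-error correction).** Start from any map $d_1:\mathcal S\to\mathcal A$. In round $t$:
> 1. Set $\phi_t(s,a)=\ln(|\mathcal A|HT)\,\mathbf 1\{a=d_t(s)\}$.
> 2. Draw $N$ with $\Pr(N\ge k)=\gamma^k$, and simulate $s_0,\dots,s_N$ under an optimal policy of $\tau_t$.
> 3. At the first $s_k$ with $d_t(s_k)\notin O_{\tau_t}(s_k)$, if there is one, replace $d_t(s_k)$ by an optimal action. Call the resulting map $d_{t+1}$.

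> **Algorithm 2 (state-wise weights).** Set $\phi_1=0$ and $\phi_{t+1}=\phi_t+A^*_{\tau_t}/A_{\max}$.

> **Algorithm 3 (global weights).** Draw $\phi_t\sim\xi_t$ and set $\xi_{t+1}(d\phi)\propto e^{-\ell_t(\phi)}\xi_t(d\phi)$, where
> $$\ell_t(\phi)=\Delta_{\tau_t}\big(\mathcal Alg^{(i)}(\pi_\phi,\lambda,\tau_t)\big)/(A_{\max}H).$$
> In the tabular case, $\xi_1$ makes the rows of $\pi_\phi$ independent and uniform on the simplex. Under function approximation, $\xi_1=\mathcal N(0,I)$.

Algorithms 1 and 2 run in polynomial time. Algorithm 3 is not efficient in general. It does not need $J^*_{\tau_t}$, which cancels in the normalization.

## 5 Theoretical Results

### 5.1 Assumptions

Throughout, $|A^{\pi_\theta}_\tau(s,a)|\le A_{\max}$ for all $\tau,\theta,s,a$. This is no restriction, since $Hr_{\max}$ is always a valid bound. In the tabular case it extends to all stationary policies by continuity. The following assumptions are used only where stated.

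**Assumption 1 (No ties).** For each $\tau$ and $s$, either $O_\tau(s)$ is a singleton or $s$ is *idle* in $\tau$, meaning that all actions have the same reward and transition law.

**Assumption 2 (Coverage, as in [1]).** $\nu^{\pi_\phi}_\tau(s)\ge\epsilon$ for all $\tau,\phi,s$.

**Assumption 3 (Lipschitz logits).** For each $(s,a)$, the map $\theta\mapsto f_\theta(s,a)$ is $L_1$-Lipschitz.

### 5.2 Near-optimality under all-task optimum

We start with two lemmas about a single task.

**Lemma 1.** *In the tabular case, $\mathcal V_0\le\min\{\mathcal V_1,\mathcal V_2\}$, and $\Delta_\tau(\pi)\le A_{\max}H\,m_\tau(\pi)$ for every $\pi$. The update (2) never decreases $J_\tau$, for any $\lambda>0$.*

**Lemma 2.** *Under Assumption 3, put $\kappa=A_{\max}L_1^2\sqrt H$ and $S_\phi(\theta)=\mathbb E_{s\sim\nu^{\pi_\phi}_\tau,a\sim\pi_\theta}A^{\pi_\phi}_\tau(s,a)$. Then*
$$
|J_\tau(\pi_\theta)-J_\tau(\pi_\phi)-HS_\phi(\theta)|\le H\kappa\|\theta-\phi\|^2 .
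$$

**Theorem 1 (Optimality guarantee for tabular policies).** *Let $i\in\{1,2\}$ and $\lambda>0$.*

*(a) $\inf_\phi\mathcal G_i(\phi)\le A_{\max}H\,\mathcal V_0$.*

*(b) Under Assumption 1, Algorithm 1 satisfies*
$$\bar{\mathcal G}_i\le\min\{A_{\max},r_{\max}\}\,H\Big(2H\mathcal V_0+\frac{|\mathcal S|+1}{T}\Big).$$

*(c) Under Assumption 2, Algorithm 2 satisfies*
$$\bar{\mathcal G}_i\le2A_{\max}H\Big(\frac{\mathcal V_0}{\epsilon}+\frac{|\mathcal S|\ln|\mathcal A|}{T}\Big).$$

*(d) For every task distribution, Algorithm 3 satisfies*
$$\bar{\mathcal G}_i\le2A_{\max}H\Big(\mathcal V_0+\frac{1+|\mathcal S||\mathcal A|\ln T}{T}\Big).$$

By Lemma 1, each bound also holds with $\mathcal V_1$ or $\mathcal V_2$ in place of $\mathcal V_0$. All four coefficients are smaller than the one in (1).

**Theorem 2 (Optimality guarantee under function approximation).** *Suppose that Assumption 3 holds and $\lambda\ge\kappa$. Put $C=H(\kappa+\lambda)$. If $f_\theta$ is also twice continuously differentiable with $\|\nabla_\theta^2f_\theta\|\le L_2$, one may instead put*
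$$C=H\big(\kappa+\min\{\lambda,\ A_{\max}(L_1^2+L_2)\}\big).$$

*(a) $\inf_\phi\mathcal G_3(\phi)\le C\,\mathcal V_3$.*

*(b) If $\phi^\circ$ attains $\mathcal V_3$, Algorithm 3 satisfies*
$$\bar{\mathcal G}_3\le2C\,\mathcal V_3+\frac{2Cn+A_{\max}H(\|\phi^\circ\|^2+n\ln T)}{T}.$$

The choice $\lambda=\kappa$ gives $C\le2A_{\max}L_1^2H^{3/2}$. The proofs are in Appendices B and C.

**Consequence for BO-MRL.** The first term of (1) is the bound of [1] on $\bar{\mathcal G}_i-\inf\mathcal G_i$. Adding part (a) of either theorem therefore improves Theorems 3 and 4 of [1] without changing their algorithm or hyperparameters. (The value of $\lambda$ in their Theorem 4 exceeds $\kappa$.) The two coefficients become
$$A_{\max}H\qquad\text{and}\qquad A_{\max}H\big((\sqrt H+1)L_1^2+L_2\big).$$

### 5.3 Tightness of the guarantees

The tabular upper bounds use only that adaptation does no harm. The next two theorems show that, in the worst case, tuning the adaptation cannot improve their order.

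**Theorem 3 (Statistical lower bounds).** *Let $\gamma\ge1/2$. In (a) and (b), $i\in\{1,2\}$ and $A_{\max}=r_{\max}=1$.*

*(a) For each $p\in(0,1)$, some task distribution satisfying Assumptions 1 and 2 has $\mathcal V_2\le p\ln2$ and $\mathcal G_i(\phi)\ge pH/18$ for all $\phi$ and $\lambda$.*

*(b) Let $|\mathcal S|\le3T$ be a multiple of 3. For every learner that selects $(\phi,\lambda)$ from $T$ tasks, some distribution satisfying Assumption 1 has $\mathcal V_2=0$ and $\mathbb E\,\mathcal G_i(\phi)\ge H|\mathcal S|/(144T)$.*

*(c) There is an absolute constant $c>0$ such that, for all sufficiently large $H$, some instance with $L_1=1$ and $L_2=0$ has $\mathcal G_3(\phi)\ge cA_{\max}H^{3/2}\mathcal V_3>0$ for all $\phi$ and $\lambda$.*

Say that a learner *efficiently attains* $R$ on a class of task distributions if it computes rational $(\phi,\lambda)$ from $T$ tasks in randomized polynomial time, and
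$$\mathbb E\,\mathcal G_i(\phi)\le R+\mathrm{poly}(|\mathcal S|)\,T^{-a}$$
holds on the whole class for some fixed $a>0$.

**Theorem 4 (Computational lower bounds).** *There is an absolute constant $c>0$ with the following property. Fix a rational $\gamma\in[1/2,1)$ and $i\in\{1,2\}$, and consider tabular tasks with two actions, $r_{\max}=1$ and $A_{\max}=4$. Unless NP = RP, no learner efficiently attains*

*(a) $cH^2\mathcal V_0$ or $cH^2\mathcal V_2/\ln H$ under Assumption 1;*

*(b) $cH\mathcal V_0/\epsilon$ or $cH\mathcal V_2/(\epsilon\ln(1/\epsilon))$ under Assumption 2;*

*(c) $cH$ on the distributions with $\mathcal V_2=0$.*

Thus, when $A_{\max}$ and $r_{\max}$ are comparable, the coefficients in Theorem 1(b) and (c) are optimal for efficient learners. This holds up to a constant for $\mathcal V_0$ and up to a logarithm for $\mathcal V_2$. With neither assumption, no finite coefficient is efficiently attainable. The proofs are in Appendices D and E.

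## 6 Conclusion

Near-optimality after one-time adaptation requires neither gradient domination nor state coverage. The optimal coefficient of the task variance has order $H$ for tabular policies and $H^{3/2}$ under function approximation. In the tabular case, coverage or uniqueness of optimal actions matters only for efficient training.

# Appendix: Analysis and Proof

## A Auxiliary results

**Performance difference [10].** For stationary policies $\pi$ and $\pi'$,
$$
J_\tau(\pi')-J_\tau(\pi)=H\,\mathbb E_{s\sim\nu^{\pi'}_\tau,\,a\sim\pi'}A^\pi_\tau(s,a). \tag{4}
$$
In particular, the losses of Algorithm 3 lie in $[0,1]$.

**Lemma 3 (Exponential weights [15]).** *If $\ell_t\in[0,1]$ and $\xi_{t+1}\propto e^{-\ell_t}\xi_t$, then for every distribution $\xi$,*
$$\sum_t\mathbb E_{\xi_t}\ell_t\le2\sum_t\mathbb E_\xi\ell_t+2\,\mathrm{KL}(\xi\|\xi_1).$$

*Proof.* Jensen's inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give
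$$
-\sum_t\mathbb E_\xi\ell_t-\mathrm{KL}(\xi\|\xi_1)\le\ln\mathbb E_{\xi_1}e^{-\sum_t\ell_t}=\sum_t\ln\mathbb E_{\xi_t}e^{-\ell_t}\le-\tfrac12\sum_t\mathbb E_{\xi_t}\ell_t.\qquad\blacksquare
$$

**Lemma 4.** *Let $\mathcal A=\{0,1\}$, and fix $\phi,\lambda,i,s$ and an action $b$. The probability that (2) gives to $b$ is a nondecreasing function of $x=Q^{\pi_\phi}_\tau(s,b)-Q^{\pi_\phi}_\tau(s,1-b)$. This function is the same for all tasks.*

*Proof.* The probability $p$ maximizes $px$ minus a strictly convex penalty that does not depend on $\tau$. Adding the optimality inequalities for $x$ and $x'$ gives $(x-x')(p-p')\ge0$. ∎

**Recovering a tabular task.** To differentiate $Q^\pi$, BO-MRL uses the discounted state distribution that follows each pair $(s,a)$ [1, Appendix C]. In matrix form this is $\Sigma=(1-\gamma)P(I-\gamma\Pi P)^{-1}$, where $\Pi$ is the $|\mathcal S|\times|\mathcal S||\mathcal A|$ matrix of $\pi$. Since $(1-\gamma)I+\gamma\Pi\Sigma=(1-\gamma)(I-\gamma\Pi P)^{-1}$, the transitions, mean rewards and initial distribution are
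$$
P=\Sigma\big((1-\gamma)I+\gamma\Pi\Sigma\big)^{-1},\qquad r=Q^\pi-\gamma P\Pi Q^\pi,\qquad\rho^\top=H(\nu^\pi)^\top(I-\gamma\Pi P).
$$
The last identity holds for every policy, including the adapted policy whose state distribution enters the hypergradient.

## B Proofs for tabular policies

**Proof of Lemma 1.** Fix a softmax policy $\pi$, a policy $\pi^*\in\Pi^*_\tau$ and a state $s$, and write $O=O_\tau(s)$. At $s$, Jensen's inequality gives
$$\mathrm{KL}(\pi^*\|\pi)\ge-\ln\pi(O|s)\ge1-\pi(O|s).$$
The first inequality is an equality when $\pi^*$ is $\pi$ conditioned on $O$. The divergence $\mathrm{KL}(\pi\|\pi^*)$ is infinite unless $\pi(O|s)=1$. Averaging proves the first claim.

By (4), $\Delta_\tau(\pi)=H\,\mathbb E_{\nu^\pi_\tau,\pi}[-A^*_\tau]$. The integrand lies in $[0,A_{\max}]$ and vanishes on optimal actions, which proves the second claim.

Finally, let $\pi'$ be the output of (2). Comparing with $p=\pi_\phi(\cdot|s)$ gives $\sum_a\pi'(a|s)A^{\pi_\phi}_\tau(s,a)\ge0$ at every state. Now apply (4). ∎

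**Proof of Theorem 1.** Lemma 1 gives $\mathcal G_i(\phi)\le\mathbb E_\tau\Delta_\tau(\pi_\phi)\le A_{\max}H\,\mathbb E_\tau m_\tau(\pi_\phi)$, which proves (a). In the remaining parts, $\pi^\circ$ attains $\mathcal V_0$, and we use that $\phi_t$ is independent of $\tau_t$.

*Part (b).* Let $K$ be the time of the first error of a policy $\pi$, and put $e_\tau(\pi)=\mathbb E\gamma^K=\Pr(K\le N)$. The expected discounted number of errors is $Hm_\tau(\pi)$, so $e_\tau(\pi)\le Hm_\tau(\pi)$.

In the identity $\Delta_\tau(\pi)=-\mathbb E\sum_k\gamma^kA^*_\tau(s_k,a_k)$, the terms before time $K$ vanish. The remaining terms have conditional mean $\gamma^K(V^*_\tau(s_K)-Q^\pi_\tau(s_K,a_K))$. This is at most $\gamma^KHA_{\max}$ and at most $\gamma^KHr_{\max}$. Hence
$$
\Delta_\tau(\pi)\le H\min\{A_{\max},r_{\max}\}\,e_\tau(\pi). \tag{5}
$$
Under Assumption 1, all optimal actions at a state have the same transition law. Therefore
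$$
e_\tau(\pi)=1-\mathbb E\prod_{k=0}^N\pi(O_\tau(s_k)|s_k), \tag{6}
$$
where the states are generated by an optimal policy.

Let $I_t$ indicate that a correction occurs in round $t$. Let $Z_t=1-\prod_k\pi^\circ(O_{\tau_t}(s_k)|s_k)$ on the trajectory of that round. By (6),
$$\mathbb EI_t=\mathbb E\,e_{\tau_t}(d_t),\qquad\mathbb EZ_t=\mathbb E_\tau e_\tau(\pi^\circ)\le H\mathcal V_0.$$
Consider the potential $\Psi_t=\sum_s(1-\pi^\circ(d_t(s)|s))\in[0,|\mathcal S|]$. A correction occurs at a non-idle state $s$, where the optimal action $a^*$ is unique and $\pi^\circ(a^*|s)\ge1-Z_t$. It changes the potential by
$$\pi^\circ(d_t(s)|s)-\pi^\circ(a^*|s)\le1-2\pi^\circ(a^*|s)\le-1+2Z_t.$$
Thus $\Psi_{t+1}-\Psi_t\le-I_t+2Z_t$ in every round. Summing gives
$$
\frac1T\sum_t\mathbb E\,e_{\tau_t}(d_t)\le2H\mathcal V_0+\frac{|\mathcal S|}T .
$$
The policy $\pi_{\phi_t}$ deviates from $d_t$ with probability at most $1/(HT)$ per step, and $\mathbb E[N+1]=H$. By coupling, $e_\tau(\pi_{\phi_t})\le e_\tau(d_t)+1/T$. Now apply (5).

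*Part (c).* At each state, Algorithm 2 is exponential weights with a uniform prior and losses $\ell_t(s,a)=-A^*_{\tau_t}(s,a)/A_{\max}$. By (4) and $\nu^\pi_\tau(s)\le1$,
$$\Delta_{\tau_t}(\pi_{\phi_t})\le A_{\max}H\sum_{s,a}\pi_{\phi_t}(a|s)\ell_t(s,a).$$
Assumption 2 extends to $\pi^\circ$ by continuity, so $\sum_{s,a}\pi^\circ(a|s)\ell_t(s,a)\le m_{\tau_t}(\pi^\circ)/\epsilon$. Apply Lemma 3 at each state with $\xi=\pi^\circ(\cdot|s)$, whose divergence from the prior is at most $\ln|\mathcal A|$. Summing over states and taking expectations proves (c).

*Part (d).* Let $\xi$ be the law of $\pi=(1-1/T)\pi^\circ+\tilde\pi/T$, where $\tilde\pi$ is drawn from the prior. This is the prior conditioned on a set of mass $T^{-|\mathcal S|(|\mathcal A|-1)}$, so $\mathrm{KL}(\xi\|\xi_1)\le|\mathcal S||\mathcal A|\ln T$.

For such $\pi$, we have $\sum_a\pi(a|s)A^{\pi^\circ}_\tau(s,a)\ge-A_{\max}/T$. Hence (4) gives $\Delta_\tau(\pi)\le\Delta_\tau(\pi^\circ)+A_{\max}H/T$. By Lemma 1, $\mathbb E\,\mathbb E_\xi\ell_t\le\mathcal V_0+1/T$. Lemma 3 completes the proof. ∎

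## C Proofs under function approximation

In this section we write $J(\theta)=J_\tau(\pi_\theta)$.

**Proof of Lemma 2.** Put $\delta=L_1\|\theta-\phi\|$ and $X=f_\theta(s,\cdot)-f_\phi(s,\cdot)\in[-\delta,\delta]$. Hoeffding's lemma gives
$$\mathrm{KL}(\pi_\phi(\cdot|s)\|\pi_\theta(\cdot|s))=\ln\mathbb E_{\pi_\phi}e^X-\mathbb E_{\pi_\phi}X\le\delta^2/2.$$
By Pinsker's inequality, the two action distributions are within $\delta$ in $L^1$. The advantage $A^{\pi_\phi}_\tau(s,\cdot)$ has mean zero under $\pi_\phi$, so $g(s)=\mathbb E_{a\sim\pi_\theta}A^{\pi_\phi}_\tau(s,a)$ satisfies $|g|\le A_{\max}\delta$.

By the chain rule for KL, data processing and Pinsker's inequality, the state distributions at time $k$ are within $\delta\sqrt k$ in $L^1$. By (4), the quantity to be bounded is
$$
H\big|\mathbb E_{\nu^{\pi_\theta}_\tau}g-\mathbb E_{\nu^{\pi_\phi}_\tau}g\big|\le HA_{\max}\delta^2\sum_k(1-\gamma)\gamma^k\sqrt k\le HA_{\max}\delta^2\sqrt H,
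$$
where the last step is Jensen's inequality. ∎

**Proof of Theorem 2.** Let $\theta^*\in\Theta^*_\tau$. The objective in (3) differs from $S_\phi(\theta)-\lambda\|\theta-\phi\|^2$ by a constant. Lemma 2 and $\lambda\ge\kappa$ give
$$
J(\theta')-J(\phi)\ge H\big(S_\phi(\theta')-\lambda\|\theta'-\phi\|^2\big)\ge H\max\{0,\ S_\phi(\theta^*)-\lambda\|\theta^*-\phi\|^2\}. \tag{7}
$$
Applying Lemma 2 once more yields $J(\theta^*)-J(\theta')\le H(\kappa+\lambda)\|\theta^*-\phi\|^2$.

In the smooth case, fix a unit vector $v$ and put $\psi(z)=S_{\theta^*}(\theta^*+zv)$. Then $\psi(0)=0$. Lemma 2 and the optimality of $\theta^*$ give $\psi(z)\le\kappa z^2$ for all real $z$, so $\psi'(0)=0$. With dots denoting derivatives in $z$,
$$\ddot\pi=\pi\big[(\dot f-\mathbb E_\pi\dot f)^2-\operatorname{Var}_\pi\dot f+\ddot f-\mathbb E_\pi\ddot f\big].$$
Hence $\int|\ddot\pi|\,da\le2L_1^2+2L_2$, and $\psi(z)\ge-A_{\max}(L_1^2+L_2)z^2$. By (7) and Lemma 2 with base point $\theta^*$,
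$$J(\theta^*)-J(\theta')\le J(\theta^*)-J(\phi)\le H\big(\kappa+A_{\max}(L_1^2+L_2)\big)\|\theta^*-\phi\|^2.$$

In both cases, $\mathcal G_3(\phi)\le C\,\mathbb E_\tau\operatorname{dist}(\phi,\Theta^*_\tau)^2$, which proves (a). For (b), take $\xi=\mathcal N(\phi^\circ,I/T)$. Then $\mathbb E_\xi\mathcal G_3\le C(\mathcal V_3+n/T)$ and $\mathrm{KL}(\xi\|\xi_1)\le\frac12(\|\phi^\circ\|^2+n\ln T)$. Apply Lemma 3. ∎

## D Proof of Theorem 3

In the tabular constructions here and in Appendix E, the actions are $0$ and $1$, and the reward is one minus a cost. Unspecified costs are zero, and unspecified states are absorbing and idle. The optimal cost is zero from every state. Thus the errors are exactly the actions of positive cost, and $\Delta_\tau$ is the expected discounted cost.

*Part (a).* Take two equally likely tasks $b\in\{0,1\}$ on the states $x,y,w,\bot$.

- At $x$, action $b$ leads to $y$. The other action costs $\gamma/2$ and leads to $w$.
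- At $y$, action $1-b$ costs $1$.
- From $y$ and $w$, every action leads to $x$.

The initial distribution gives mass $p/3$ to each of $x,y,w$ and the rest to $\bot$. Both assumptions hold, and all advantages are at most $1$ in absolute value. The uniform policy shows that $\mathcal V_2\le p\ln2$.

For every $\pi$, both tasks satisfy
$$Q^\pi(x,1)-Q^\pi(x,0)=\gamma\big(\pi(1|y)-\tfrac12\big).$$
By Lemma 4, the two adapted policies agree at $x$. Averaged over $b$, each visit to $x$ therefore costs $\gamma/4$. The mean gap from $x$ is at least $\gamma/(4(1-\gamma^2))\ge H/12$. The initial distribution multiplies this by $p(1+2\gamma)/3\ge2p/3$.

*Part (b).* Take $|\mathcal S|/3$ copies of $\{x,y,w\}$ with independent uniform bits $b_j$. Task $j$ has probability $1/(2T)$. It uses only copy $j$, with bit $b_j$, and starts at $x_j$. The remaining probability goes to a task in which every state is idle. Softmax policies that concentrate on $b_j$ in copy $j$ show that $\mathcal V_2=0$.

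Task $j$ is unseen with probability at least $1/2$. In that event $b_j$ is independent of the learner's output, so by part (a) the mean gap on task $j$ is at least $H/12$. Averaged over the bits, the TEOG is at least $\frac{|\mathcal S|}3\cdot\frac1{2T}\cdot\frac12\cdot\frac H{12}$. Some choice of bits attains this average.

*Part (c).* Let $M=\lceil\sqrt H\rceil$, $\omega=2\pi/M$, $\mathcal S=\mathbb Z_M$, $\mathcal A=\{\pm1\}$ and $f_\theta(s,a)=\theta a$. The mean action is $\bar a=\tanh\theta$. Put
$$\alpha=1-\gamma\cos\omega=\Theta(1/H),\qquad W=\frac{2\alpha}{\gamma\sin\omega}=\Theta(H^{-1/2}),$$
and take $H$ large enough that $0<3W\le1/2$.

There are four equally likely tasks $\mu\in\{\pm W,\pm3W\}$. Each starts at $0$ and has reward $1+\cos\omega s$. With probability $1/2$ the state moves by $a$. Otherwise it moves by a random sign of mean $-\mu$.

The characteristic function of one step, evaluated at $\omega$, is $\chi=\cos\omega+\frac{\mathrm i}2(\bar a-\mu)\sin\omega$. Hence
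$$
V(s)=H+\operatorname{Re}\frac{e^{\mathrm i\omega s}}{1-\gamma\chi},\qquad J_\mu=H+\frac1{\alpha\,\big(1+(\bar a-\mu)^2/W^2\big)}. \tag{8}
$$
The optimal parameter is $\operatorname{artanh}\mu$, so $0<\mathcal V_3\le4\,\mathbb E\mu^2=20W^2$. Moreover,
$$|Q(s,1)-Q(s,-1)|=\tfrac\gamma2|V(s+1)-V(s-1)|\le2/W,$$
so we may take $A_{\max}=2/W$.

Fix $\phi$ and $\lambda$. Up to a constant, the objective in (3) is $g_\mu\tanh\theta-\lambda(\theta-\phi)^2$. By the policy gradient theorem, $g_\mu=(1-\gamma)\,\partial J_\mu/\partial\bar a$ at $\bar a=\tanh\phi$. By (8), this is a fixed positive multiple of $z/(1+z^2)^2$ at $z=(\mu-\tanh\phi)/W$. That function is strictly decreasing on $(-\infty,-1]$ and on $[1,\infty)$.

At most one task has $|z|<1$. So two tasks $\mu<\mu'$ lie in the same half-line and satisfy $g_\mu>g_{\mu'}$. Adding their optimality inequalities shows that their adapted mean actions satisfy $\bar a_\mu\ge\bar a_{\mu'}$. Since $\mu'-\mu\ge2W$, one of the two misses its target by at least $W$. By (8), that task has gap at least $1/(2\alpha)$.

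Therefore $\mathcal G_3(\phi)\ge1/(8\alpha)=\Omega(H)$, while $A_{\max}H^{3/2}\mathcal V_3\le40WH^{3/2}=O(H)$. ∎

## E Proof of Theorem 4

Consider CNF formulas with three distinct variables per clause. By [20], it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $1/10$ of the clauses.

### E.1 Construction

Each variable $j$ has three states $x_j,y_j,z_j$, and there are two delay states $w_1,w_2$. A task consists of a uniform clause $C$ and an independent uniform *scale* $u\in\{24^{-k}:0\le k<60\}$. The *heads* of the task are the three states $x_j$ with $j$ in $C$.

For $j$ in $C$, let $b$ be the value that satisfies its literal. The task has the following dynamics.

| State | Action $b$ | Action $1-b$ |
|---|---|---|
| $x_j$ | go to $y_j$ | cost $\gamma^2u/8$, go to $w_1$ |
| $y_j$ | go to $z_j$ | cost $\gamma u$, go to $w_2$ |
| $z_j$ | go to $x_j$ | cost $u$, go to a uniform head |

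Under both actions, $w_1$ leads to $w_2$, and $w_2$ leads to a uniform head.

For (a), the task starts at a uniform head, and Assumption 1 holds.

For (b) and (c), add two states $p_C,p'_C$ for each clause. In tasks with clause $C$, the actions at $p_C$ lead to the first head and to $p'_C$. The actions at $p'_C$ lead to the other two heads. For (c), the task starts at $p_C$. For (b), it starts at $p_C$ with probability $1/2$ and at a uniform state otherwise. Then Assumption 2 holds with $\epsilon=1/(2H|\mathcal S|)$.

### E.2 Bounds valid for every policy

From a head, the process runs in rounds of three steps, with at most one error per round. Put $\beta=\gamma^3$, and measure costs in units of $\gamma^2u$.

For a round starting at $x_j$, let $q_j$ be the error probability and $c_j$ the expected discounted cost. Then $q_j/8\le c_j\le q_j$. Let $U_j$ be the cost-to-go from $x_j$, and let $\bar U$ be its mean over the three heads. The Bellman equation is $U_j=c_j+\beta(1-q_j)U_j+\beta q_j\bar U$. With $D_j=1-\beta+\beta q_j\ge q_j$, it reads
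$$D_j(U_j-\bar U)=c_j-(1-\beta)\bar U.$$
Hence $U_j-\bar U\le1$. These three differences sum to zero, so each is at least $-2$. Substituting back gives $(1-\beta)\bar U\le3D_j$. In summary, for each $j$ in $C$,
$$
-2\le U_j-\bar U\le1,\qquad\bar U\le3+3Hq_j. \tag{9}
$$

Return to the original units. At $x_j$, $y_j$ or $z_j$, the two actions differ by at most $1$ in the cost of the current round. By (9), they differ by at most $3$ afterwards. At $p'_C$ the difference is at most $3$. At $p_C$, the extra step adds at most $(1-\gamma)H=1$. Thus $A_{\max}=4$ is valid.

### E.3 Satisfiable formulas have small variance

Let $d$ be the deterministic policy that plays a satisfying assignment at $x_j,y_j,z_j$ and steers $p_C,p'_C$ to a true literal. Let $\pi_\eta$ follow $d$ with probability $1-\eta$ at each state, where $0<\eta\le1/H\le1/2$.

A true literal has $q_j\le3\eta$, so (9) bounds all three costs-to-go by $13$. Each error contributes at least $1/8$ of a unit. The expected discounted number of errors is therefore at most $104$ from a head, and at most $105$ from any state.

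The quantity $-\ln\pi_\eta(O_\tau(s)|s)$ is at most $2\eta$ where $d(s)$ is optimal, and equals $\ln(1/\eta)$ elsewhere. The latter states have total visitation probability at most $2m_\tau(\pi_\eta)$. Thus
$$
\mathcal V_0\le\mathbb E_\tau m_\tau(\pi_\eta),\qquad\mathcal V_2\le2\eta+2\ln(1/\eta)\,\mathbb E_\tau m_\tau(\pi_\eta). \tag{10}
$$

For (a), take $\eta=1/H$. Then $m_\tau\le105/H$, so $\mathcal V_0=O(1/H)$ and $\mathcal V_2=O(\ln H/H)$.

From $p_C$, no error occurs before the first deviation from $d$. The time $K$ of that deviation satisfies $\mathbb E\gamma^K\le\eta H$. So this starting state contributes at most $106\eta$ to $m_\tau$. For (c), letting $\eta\to0$ in (10) gives $\mathcal V_2=0$.

For (b), take $\eta=\epsilon$. Only $13$ states of a task are non-absorbing, so the uniform start contributes at most $\frac{13}{2|\mathcal S|}\cdot\frac{105}H=O(\epsilon)$ to $m_\tau$. Thus $\mathcal V_0=O(\epsilon)$ and $\mathcal V_2=O(\epsilon\ln(1/\epsilon))$.

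In every case, the target $R$ in Theorem 4 is $O(cH)$, with an absolute implied constant.

### E.4 Far-from-satisfiable formulas have a large gap

Suppose that every assignment violates at least $1/10$ of the clauses. Fix any $\phi$ and $\lambda$, and put $\pi=\pi_\phi$.

Consider a task that requires $b$ at variable $j$, and put $v=1-\pi(b|y_j)\pi(b|z_j)$. By (9),
$$
\frac{Q^\pi_\tau(x_j,b)-Q^\pi_\tau(x_j,1-b)}{\gamma^2u}=\frac18-v+(1-v)\beta(\bar U-U_j)\le\frac18-v+2(1-v). \tag{11}
$$
This is always at most $3$, and it is at most $-1/8$ when $v\ge3/4$. The product of $\pi(b|y_j)\pi(b|z_j)$ over $b=0,1$ is at most $1/16$. So some value $b_j$ has $v\ge3/4$.

Let $F_j$ be the function of Lemma 4 for action $b_j$ at $x_j$. Say that a task *succeeds* at $j$ if its adapted policy plays the required action at $x_j$ with probability greater than $1/2$. Call $j$ *two-sided at scale $u$* if, for each of the two values, some task of scale $u$ requiring that value succeeds at $j$. In that case, (11) and monotonicity give
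$$F_j(-\gamma^2u/8)>\tfrac12>F_j(-3\gamma^2u).$$
Any smaller scale $u'\le u/24$ then has $F_j(-3\gamma^2u')\ge F_j(-\gamma^2u/8)>1/2$, so $j$ is not two-sided at $u'$. Each variable is therefore two-sided at no more than one scale.

It follows that each clause contains a two-sided variable at no more than $3$ of the $60$ scales. Fix a scale $u$ at which at most $1/20$ of the clauses contain one. Assign to each variable that is not two-sided the value for which some task of scale $u$ succeeds, if there is such a value. Assign all remaining variables arbitrarily.

At least $1/20$ of the clauses are violated and contain no two-sided variable. The task of such a clause at scale $u$ succeeds at none of its variables. Each of its rounds therefore has expected cost at least $\gamma^2u/16$ under the adapted policy. In all three constructions, a head is reached within two steps with probability at least $1/2$. The gap on this task is thus at least
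$$\frac{\gamma^4u}{32(1-\beta)}\ge\frac{uH}{1536}.$$
Consequently, for all $\phi$ and $\lambda$,
$$
\mathcal G_i(\phi)\ge c_0H,\qquad c_0=\frac{24^{-59}}{60\cdot20\cdot1536}. \tag{12}
$$

### E.5 Completing the reduction

Choose the absolute constant $c$ so that $R\le c_0H/8$ for satisfiable formulas. Run the supposed learner with a polynomial $T$ for which its remainder term is at most $c_0H/8$. If the formula is satisfiable, Markov's inequality gives $\mathcal G_i(\phi)\le c_0H/2$ with probability at least $1/2$. In the other case, (12) holds for every output.

The value $\mathcal G_i(\phi)$ can be computed within $c_0H/8$ in polynomial time. Indeed, there are polynomially many tasks, policy evaluation is a linear system, and the two-action update (2) is a root of a quadratic ($i=1$) or a logistic function ($i=2$). Accepting when the computed value is below $3c_0H/4$ decides an NP-hard problem with one-sided error. Hence NP = RP. ∎

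## F Limitations

Like the analysis in [1], ours treats evaluations within a task as exact, so it counts tasks rather than trajectories. Algorithms 1 and 2 solve each training task, which may be costly when values must be estimated. Under function approximation, the guarantee without gradient domination is statistical and comes with no efficient algorithm. The constant in Theorem 4 is very small, so that theorem describes growth in $H$ and $1/\epsilon$. For $\mathcal V_2$, it leaves a logarithmic gap.
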